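# Realizing the solution curves of variational inequalities by optimization problems

Claude

*Autonomous unpublished manuscript*

Embedding methods solve a variational inequality problem (VIP) by following the stationary points of a one-parametric problem. Generically, these points form curves with the same local shapes as in parametric optimization. We ask whether the whole set of curves is the stationary set of a regular optimization problem with the same constraints. We consider smooth regular problems on compact, strictly star-shaped sets described by inequalities. If additional variables are allowed, the answer is affirmative if and only if the curves can be labelled by integers obeying the index rules of Jongen, Jonker and Twilt and the Morse relations. In dimension at least four, no additional variable is needed when the labels satisfy explicit dimension bounds. Only turning points of Type 2 can prevent a labelling. They do so for an open set of box-constrained standard embeddings in every dimension $n\ge2$.

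**Keywords:** Morse relations; one-parametric embedding; quadratic index; regularity; variational inequality problem

**AMS Subject Classifications:** 49J40; 90C31; 58E05

## 1. Introduction

We consider one-parametric variational inequality problems

$$\mathrm{VIP}(t):\quad\text{find } y\in Y(t)\text{ such that }\ \Psi(y,t)^T(y'-y)\ge0\quad\forall y'\in Y(t),\tag{1}$$

where $t\in[0,1]$ and $Y(t)=\{y\in\mathbb R^n\mid G_j(y,t)\ge0,\ j=1,\dots,s\}$. Such problems arise in embedding methods. For instance, Bouza Allende and Still [1] connect a starting point $y_0$ with a VIP for an operator $\Phi$ by the standard embedding

$$\Psi(y,t)=t\Phi(y)+(1-t)(y-y_0).\tag{2}$$

If $\Psi$ is a gradient, the set $\Sigma$ of stationary points of (1) belongs to an optimization problem. Its generic structure is then known from Kojima and Hirabayashi [2] and from the five types of Jongen, Jonker and Twilt [3]; see also [4]. Gómez [5] extended the five types to arbitrary operators. As noted in [1], Types 1, 2, 4 and 5 have the same local structure in both theories, while at Type 3 the eigenvalues of a non-symmetric Jacobian can behave differently.

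This leaves a global question. *Can one tell from the set $\Sigma$ that (1) is not an optimization problem?* In other words, is there an objective function, regular on its stationary set, whose stationary points on $Y(t)$ are exactly those of (1) for every $t$?

We answer this for regular problems on compact, strictly star-shaped sets, allowing additional variables which vanish along $\Sigma$. In optimization, the quadratic index obeys local rules [3] and the Morse relations [6]. We prove the converse: every labelling of $\Sigma$ with these properties is the index of such an objective. We also give a dimension condition under which no additional variable is required. It follows that, for the curves themselves, the difference between the two theories lies at Type 2. If no Type 2 point is a turning point, one additional variable suffices for $n\ge3$, and none is needed if $n\ge4$ and there is a single constraint.

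We know of no earlier converse of this kind. Günzel [7] showed that convex quadratic programs realize all generic *local* structures of stationary sets in optimization. Parusiński [8] proved that gradient fields on a ball which are homotopic without boundary zeros are so homotopic through gradients, but the interior zeros are not prescribed. Saeki [9] prescribes singular sets of maps into surfaces, without constraints or a given parameter. Our treatment of the unconstrained part uses classical ideas of Cerf [10], namely uniqueness of births and the swallowtail. The constraints are handled by separating a radial variable.

The paper is organized as follows. Section 2 recalls the generic singularities. Section 3 introduces the labellings and shows that they are necessary. Section 4 contains the realization theorem. In Section 5 we discuss special cases and the standard embedding.

## 2. Preliminaries on parametric VIP

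All data are of class $C^\infty$. We take $n\ge2$, since every operator is a gradient for $n=1$. The active index set is denoted by $J_0=J_0(y,t)$. Throughout we assume:

**(S)** The sets $Y(t)$ are uniformly bounded. There is a smooth curve $c(t)$ with $G(c(t),t)>0$ such that $D_yG_j(y,t)(c(t)-y)>0$ for all $y\in Y(t)$ and $j\in J_0(y,t)$.

For uniformly bounded sets, this holds if the $G_j$ are concave in $y$ and every $Y(t)$ has a Slater point. Condition (S) implies the Mangasarian–Fromovitz constraint qualification. It also implies that each ray from $c(t)$ meets $Y(t)$ in a segment starting at $c(t)$, with active constraints only at its far end.

A feasible point $(y,t)$ is *stationary* if

$$\Psi(y,t)=\sum_{j\in J_0}\mu_j\nabla_yG_j(y,t),\qquad\mu_j\ge0 .$$

The stationary points form a compact set $\Sigma$ with sections $\Sigma_t$. For convex $Y(t)$, the set $\Sigma_t$ is the solution set of (1).

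For $J\subset J_0$, let $T(J)=\bigcap_{j\in J}\ker D_yG_j$, and let the columns of $V$ be an orthonormal basis of $T(J)$. Put

$$d(J)=\det V^T\Big(D_y\Psi-\sum\mu_jD_y^2G_j\Big)V,$$

with $d(J)=1$ if $T(J)=\{0\}$. The *KKT equations of $J$* are $\Psi=\sum_{j\in J}\mu_j\nabla_yG_j$ and $G_j=0$, $j\in J$, without sign restrictions. LICQ means linear independence of the active gradients $\nabla_yG_j$.

**Definition 1** A stationary point $p=(\bar y,\bar t)$ is of

- *Type 1* if LICQ holds, all active multipliers are positive and $d(J_0)\ne0$.
- *Type 2* if LICQ holds, exactly one active multiplier $\mu_l$ vanishes, $d(J_0)\,d(J_0\setminus\{l\})\neq0$, and $G_l$ has a non-zero $t$-derivative along the solution curve of the KKT equations of $J_0\setminus\{l\}$.
- *Type 3* if LICQ holds, all active multipliers are positive, the KKT equations of $J_0$ have full rank in $(y,\mu,t)$, and $t$ has a non-degenerate extremum at $p$ along their solution curve.
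- *Type 5* if $|J_0|=n+1$, the active gradients with respect to $(y,t)$ are independent, any $n$ of the active gradients $\nabla_yG_j$ are independent, and $\Psi(p)$ is not a combination of fewer than $n$ of them.

Problem (1) is *regular* if all stationary points have one of these types, those with $t\in\{0,1\}$ have Type 1, and LICQ fails at only finitely many feasible points.

Regularity is generic [3,5]. Type 4 is absent because such points have no Lagrange multipliers. From now on (1) is regular. Its finitely many points of Types 2, 3 and 5 are called *singular*. We use the following local description [3–5].

- At Type 1, $\Sigma$ is a smooth curve parametrized by $t$. At Type 3, it is a smooth curve with a quadratic turn.
- At Type 2, $\Sigma$ consists of one half of each of the curves $y^1(t)$, $y^2(t)$ solving the KKT equations of $J_0$ and $J_0\setminus\{l\}$. The halves lie on the same side of $\bar t$ exactly when $d(J_0)\,d(J_0\setminus\{l\})<0$.
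- At Type 5, under (S), $\Sigma$ consists of two smooth curves of vertices, $y^1(t)$ for $t\le\bar t$ and $y^2(t)$ for $t\ge\bar t$. On each, $n$ multipliers remain positive up to $\bar t$.

A singular point is a *turning point* if both branches lie on the same side of $\bar t$. Its *direction* is the tangent at Type 3, and $\dot y^2(\bar t)-\dot y^1(\bar t)$ at Types 2 and 5. By Definition 1 this vector is non-zero.

## 3. Morse labellings

**Definition 2** A *realization of (1) with $r\ge0$ additional variables* is a smooth function $f$ such that the problem

$$\min f(y,v,t)\quad\text{s.t.}\quad y\in Y(t),\ v\in[-1,1]^r\tag{3}$$

has the stationary set $\{(y,0,t)\mid(y,t)\in\Sigma\}$, each point having the same type as in (1). For $r>0$, Type 5 means that $D_v^2f$ is non-singular and that $(\nabla_yf,G)$ satisfies the conditions of Type 5.

The *index* of a Type 1 point of (3) is the number of negative eigenvalues of the Hessian of the Lagrangian on the tangent space. Problem (1) has no such index, so we ask whether one can be assigned to it.

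**Definition 3** A *Morse labelling* is a locally constant function $q$, with values in $\{0,1,2,\dots\}$, on $\Sigma$ minus its turning points, such that:

**(M1)** The labels of the two branches at a turning point differ by one. At a turning point of Type 2, the branch with fewer active constraints has the larger label.

**(M2)** For each $t$ there is a polynomial $R_t$ with non-negative integer coefficients such that

$$\sum X^{q(y,t)}=1+(1+X)R_t(X),$$

where the sum runs over the points of $\Sigma_t$ that are not turning points.

**Proposition 1** *The index of any realization defines a Morse labelling.*

*Proof* The local rules are those of [3]. At Type 3, one eigenvalue changes sign. At Type 2, one tangent space is a hyperplane in the other. The index on the larger space therefore exceeds that on the smaller by zero or one, and it does so by one exactly at turning points. At Type 5, both branches have the index of $D_v^2f$.

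The Morse relations [6, Chapter 5] apply to a compact feasible set with LICQ and non-degenerate stationary points. They state that $\sum X^{\text{index}}$ is the Poincaré polynomial of the set plus $(1+X)R(X)$, where $R$ has non-negative integer coefficients. Our feasible sets are contractible, so (M2) holds with at most finitely many exceptions $\bar t\in(0,1)$.

At such a $\bar t$, replace $t$ in $f$ and $G$ by $\bar t+\eta\kappa(y)$. Here $\kappa$ is smooth, bounded, and equal to $\pm1$ near each singular point and each point where LICQ fails. At turning points, its sign points to the side without branches. For small $\eta>0$, the new problem satisfies (S) and LICQ. Its stationary points are non-degenerate and correspond, with their indices, to the non-turning points of $\Sigma_{\bar t}$. This gives (M2) at $\bar t$. □

## 4. Realizations for VIP

Put $N=n+r$. The index of a realization is at most $N-|J_0|$. A slightly stronger bound turns out to be sufficient.

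**Theorem 1** *Let (1) be regular and satisfy (S), and let $q$ be a Morse labelling. Suppose that $N\ge4$, that $q<N$ everywhere, and that*

$$q=0\quad\text{or}\quad q<N-|J_0|\qquad\text{at every Type 1 point with }|J_0|\ge2.\tag{4}$$

*Then (1) has a realization with $r$ additional variables whose index is $q$.*

The hypotheses hold for $r=\max\{2,\,1+\max q\}$. Together with Proposition 1, this gives the criterion.

**Theorem 2** *A regular problem (1) satisfying (S) has a realization for some $r$ if and only if it has a Morse labelling.*

The rest of this section proves Theorem 1. Write $z=(y,v)$ and regard $\Sigma$ as a subset of $\mathbb R^N\times[0,1]$. The feasible sets of (3) satisfy (S) with centre $(c(t),0)$, and still do after a small constant shift of the centre. We choose this shift so that:

- the centre never lies in $\Sigma_t$ or on a line through two points of $\Sigma_t$;
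- at each singular point, the $y$-part of the centre avoids the line through $\bar y$ in the direction of that point.

The excluded shifts form a null set. For the first condition, they are covered by finitely many smooth images of sets of dimension at most two.

Move the centre to the origin and write $z=\rho\theta$, where $\theta$ lies on the unit sphere $S$ of dimension $m=N-1\ge3$. The map $(z,t)\mapsto(\theta,t)$ embeds $\Sigma$, and we denote its image by $\Sigma'$. Choose a pole $e\in S$ which is not the direction $\theta$ of any stationary point, and put $h(\theta)=e^T\theta$. Fix $\rho_0>0$ such that the ball $\rho\le3\rho_0$ is strictly feasible and misses $\Sigma_t$ for all $t$.

Outside this ball, and up to a constant, the objective will be

$$f=K\,F(\theta,t)+E(z,t),\qquad K\text{ large}.$$

The function $F$ selects the rays through $\Sigma_t$, and $E$ selects one point on each of them.

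### 4.1. *Morse functions on the sphere*

We use only functions on $S$ that equal $h$ near $e$ and are less than $1$ away from $e$. The pole is not counted as a critical point. Families are smooth and equal $h$ on a common neighbourhood of $e$. Isotopies have compact support in $S\setminus\{e\}\cong\mathbb R^m$.

Suppose that $F=\text{const}+P_0(w)+Q(u)$ on a coordinate box, with $w\in\mathbb R$ and $Q$ a non-degenerate quadratic form. Let $\chi(u)$ be a cut-off function equal to $1$ near $0$, and consider

$$F+\chi(u)\big(P(w)-P_0(w)\big),\tag{5}$$

where the added term is supported in the box. If $\sup|P-P_0|$ is small enough, the $u$-derivative of (5) vanishes only at $u=0$. Its critical points in the box are then those of $P$. We call this *changing the profile* from $P_0$ to $P$.

If $P_0=-w$ and $P$ has exactly two critical points, both non-degenerate, we speak of adding a *wrinkle*, a term borrowed from [11]. This creates critical points of indices $k$ and $k+1$, where $k$ is the index of $Q$.

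Let $\Lambda$ be a finite set with labels $q\le m$ satisfying the relation in (M2). Then $\Lambda$ splits into one element of label $0$ and pairs with labels $(k,k+1)$. Name the minimum of $h$ by the single element. For each pair, add a wrinkle and name its critical points by that pair. A Morse function with critical points named by $\Lambda$ is *standard* if it can be joined to the result through Morse functions, the names being carried along.

**Lemma 1**

(a) *The class of standard functions depends only on $(\Lambda,q)$. Adding a wrinkle to a standard function gives a standard function.*

(b) *The critical points of a standard function can be placed at any distinct points of $S\setminus\{e\}$. Up to constants, one can also prescribe Morse germs of the given indices there, and non-critical germs at finitely many other points.*

(c) *Two standard functions with the same critical points and indices are joined by a family of Morse functions whose critical points do not move.*

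*Proof* (a) We first recall why the result of adding a wrinkle of given index is unique up to deformation (cf. [10]).

Rescaling $(w,u)$ by $(\lambda^2,\lambda)$ shrinks the support of the wrinkle. Any two wrinkle profiles are joined by a path: reparametrize until the critical points agree, then interpolate linearly. Cut-offs can be interpolated as well. After the substitution $P\mapsto\lambda P(\cdot/\lambda)$ with small $\lambda$, these paths satisfy the smallness requirement in (5). Thus only the germ of the chart matters.

With $Q$ in normal form, the chart is determined by $u$, because $w=\text{const}+Q(u)-F$. Reflecting $u_1$, we may assume that $(F,u)$ is positively oriented. Such germs form a connected family. Indeed, the set of regular points is connected, the admissible derivatives $Du$ at a point form a connected set, and germs with equal derivatives can be interpolated. Finally, a small wrinkle can be carried along any family of Morse functions.

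We obtain well-defined operations $F\mapsto F+(\alpha,\beta)$ on deformation classes, where $\alpha,\beta$ name the new points of indices $k,k+1$. They commute, since the supports can be taken disjoint.

Now let $\alpha'$ be a critical point of $F$ of index $k$, and write $F=\text{const}+x^2+Q(u)$ near it. A small wrinkle can be placed in $x>0$ or in $x<0$, using $w=\text{const}-x^2$. Either choice gives a profile in $x$ with a minimum, a maximum and a minimum. The two profiles are joined through small profiles of this kind, as above. The original critical point is the left minimum in the first profile and the right minimum in the second. Hence the class $F+(\alpha,\beta)$ is unchanged when the names $\alpha$ and $\alpha'$ are exchanged. The same argument with $-x^2+Q(u)$ exchanges $\beta$ with any critical point of $F$ of index $k+1$.

The number of pairs with labels $(k,k+1)$ is fixed by (M2). Two splittings of $\Lambda$ therefore differ by transpositions of elements with equal labels. Such elements are not paired with each other, and at least one belongs to a pair. Adding that pair last and using the exchange proves (a).

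(b) The Morse lemma and the submersion theorem identify the existing germs with the required ones. The identifications can be taken orientation-preserving, since the normal forms admit reflections. By the disc theorem [12, Chapter 8], they extend to a diffeomorphism isotopic to the identity.

(c) By (a), there is a connecting family whose critical points describe a loop of ordered configurations in $\mathbb R^m$. The configuration space is simply connected, because the removed diagonals have codimension $m\ge3$. Apply isotopy extension to a contraction of the loop. This gives a loop of diffeomorphisms, based at the identity, which moves the points along the given loop. Composing the family with it keeps the critical points fixed. □

### 4.2. *Models at the singular points*

Let $p$ be singular, and let $k$ be the smallest label on its branches. We introduce a local parameter $\tau(t)$ with $\tau(\bar t)=0$, and $t$-dependent coordinates $(w,u,a)$ on $S$, where $w\in\mathbb R$.

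By (S), each active constraint can be replaced locally by $g_j=\rho_j(\theta,t)-\rho\ge0$. This changes neither stationary points nor types nor indices. At Types 2 and 3, let $J$ be the set of constraints with positive multipliers. If $J\ne\emptyset$, let $\bar g$ be the mean of the $g_j$, $j\in J$, and put $a=(g_j-\bar g)_{j\in J}$. This vector does not depend on $\rho$, and by LICQ it supplies $|J|-1$ coordinates on $S$. If $J=\emptyset$, omit $a$.

*Type 3.* Parametrize $\Sigma$ by $\xi$ with $\xi^2=\tau=\pm(t-\bar t)$. Every smooth function of $\xi$ has the form $b_0(\tau)+\xi b_1(\tau)$ [13]. The tangent is not radial, so a $t$-dependent affine change of the coordinates complementary to $a$ gives $w=\xi$ and $u=0$ on $\Sigma$. Orient $w$ so that the branch $w<0$ has label $k$. Write $\rho=R(w,\tau)$ on $\Sigma$.

*Type 2.* Put $x=g_l$, and let $\tau$ be the value of $x$ on $y^2(t)$. We arrange that $u=0$ on both curves, $x=w=0$ on $y^1$, and $x=w=\tau$ on $y^2$. For $J\neq\emptyset$, take $w=x-\bar g$ and subtract a $t$-dependent affine function of $w$ from the remaining coordinates. For $J=\emptyset$, use that the direction of $p$ is not radial. Put $\sigma=-1$ at a turning point and $\sigma=1$ otherwise. The branch $y^2$ is stationary for $\tau\ge0$, and $y^1$ for $\sigma\tau\le0$.

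*Type 5.* Take $\tau=t-\bar t$. Here we use $|y|$ as radial coordinate and $(y/|y|,v/|y|)$ as coordinates on $S$. Choose coordinates $(w,a)$ for $y/|y|$ in which $y^1$ and $y^2$ become $(0,0)$ and $(\tau,0)$. Obtain $u$ from $v/|y|$ by subtracting a $t$-dependent affine function of $w$, so that $u=0$ on both curves. The constraints depend only on $t$ and $\zeta=(w,a,|y|)$.

Put $\omega_1=w-\max\{\tau,0\}$ and $\omega_{-1}=\min\{w,\tau-w\}$. Define $E$ and $\omega$ near $p$ as follows.

| Case | $E$ | $\omega$ |
|---|---|---|
| (i) Type 3, $J\ne\emptyset$ | $\tau w-w^3/3+\bar g$ | $\tau-w^2$ |
| (ii) Type 3, $J=\emptyset$ | $\tau w-w^3/3+(\rho-R)^2$ | $\tau-w^2$ |
| (iii) Type 2, $J\ne\emptyset$ | $\sigma(x^2/2-\tau x)+\bar g$ | $\omega_\sigma$ |
| (iv) Type 2, $J=\emptyset$, $k<N-1$ | $\sigma(x^2/2-\tau x)+(x-w)^2$ | $\omega_\sigma$ |
| (v) Type 2, $J=\emptyset$, $k=N-1$ | $x^2-2\tau x-(x-w)^2/2$ | $-\omega_1$ |
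| (vi) Type 5 | linear in $\zeta$, with $\nabla_yE(p)=\Psi(p)$ | $\omega_1$ |

In case (v), $p$ is not a turning point, because $q<N$. Let $Q(u)$ be a non-degenerate quadratic form of index $k$, or of index $k-1$ in case (v). The bounds in Theorem 1 ensure that $u$ has enough components.

In all cases, the points of $\Sigma$ are stationary for $E$, and $\Sigma'$ is given by $u=0$, $a=0$, $\omega=0$. By (M1), on the branches at $p$ we have

$$q=\begin{cases}\operatorname{ind}Q&\text{if }\partial_w\omega>0,\\ \operatorname{ind}Q+1&\text{if }\partial_w\omega<0.\end{cases}\tag{6}$$

Call a smooth function $P(w,t)$ *compatible* if $P'=\partial_wP$ vanishes near $(0,\bar t)$ and $P'\omega>0$ wherever $P'\ne0$.

**Lemma 2** *There is a neighbourhood $U_p$ of $p$ such that, for every $K>0$ and every compatible $P$, the stationary points of*

$$f=E+K\big(P(w,t)+Q(u)+|a|^2\big)$$

*in $U_p$ are exactly the points of $\Sigma$, with the given types and with index $q$.*

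*Proof* The bracket has zero $z$-derivative on $\Sigma$. So the points of $\Sigma$ are stationary, with the multipliers of $E$. Conversely, consider a stationary point. Since $u$ is unconstrained, $u=0$.

*Cases (i), (ii).* In (i), shrinking $g_J=(g_j)_{j\in J}$ towards zero is a feasible descent direction unless $g_J=0$. In (ii), stationarity in $\rho$ gives $\rho=R$. In both cases $\partial_wf=KP'+\omega$, which vanishes only if $\omega=0$.

*Case (iii).* Take $U_p$ so small that $|x-\tau|<1$, and suppose that $g_J\ne0$. If $w>0$, then $x>0$. The direction $\dot g_J=-g_J$, $\dot x=-\bar g$ is feasible, and along it

$$\dot f=-2K|a|^2-\bar g\,(1+\sigma(x-\tau))<0 .$$

If $w\le0$, then $P'\le0$. The direction $\dot g_J=-g_J$, $\dot x=0$ gives

$$\dot f=KP'\bar g-2K|a|^2-\bar g<0 .$$

Hence $g_J=0$, $w=x$ and $\partial_xf=KP'+\sigma(x-\tau)$. For $x>0$, the last term has the sign of $\omega$, so $x=\tau$. For $x=0$, the condition $\partial_xf\ge0$ forces $\sigma\tau\le0$.

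*Cases (iv), (v).* For fixed $w$, the function $E$ is strictly convex in $x\ge0$, so stationarity determines $x$. At this value of $x$,

$$\partial_wE=2\min\Big\{w,\frac{\sigma(w-\tau)}{2+\sigma}\Big\}\ \text{ in (iv)},\qquad \partial_wE=\max\{-w,\,2(\tau-w)\}\ \text{ in (v)}.$$

Both expressions have the sign of $\omega$. Thus $\partial_wf=0$ forces $\omega=0$, and the point lies on $\Sigma$.

*Case (vi).* Let $\zeta(t)$ describe $\Sigma$ and put $\Delta=\zeta-\zeta(t)$. At $\zeta(t)$, there are $n$ independent active constraints with multipliers bounded away from zero. Therefore $D_\zeta E\,\Delta\ge\gamma|\Delta|$ for nearby feasible $\zeta$, with a fixed $\gamma>0$. The bracket has a non-negative derivative along $\Delta$.

The multipliers $\nu_j$ of our stationary point sum to $-\partial E/\partial|y|$, independently of $K$ and $P$. For each constraint active at $\zeta$, feasibility of $\zeta(t)$ gives $Dg_j(\zeta)\Delta\le C|\Delta|^2$. Consequently

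$$\gamma|\Delta|\le D_\zeta f\,\Delta=\sum\nu_jDg_j(\zeta)\Delta\le C'|\Delta|^2,$$

so $\Delta=0$ if $U_p$ is small.

It remains to check types and indices. Near $p$, the function $P$ does not depend on $w$, and the type of $p$ is read from the table. At the other points of $\Sigma$, the active multipliers are positive, and $P''$ is zero or has the sign of $\partial_w\omega$.

Where $w$ varies along the face, $KP''$ is added to a non-zero second derivative of $E$ with the sign of $\partial_w\omega$. At interior points this is understood after eliminating the radial variable, in which $E$ is strictly convex. In (vi), and on the branch $x=0$ of (iii), only $Q$ contributes, and $\partial_w\omega>0$. All these points thus have Type 1 and index (6). □

### 4.3. *The radial and the angular function*

**Lemma 3** *There is a smooth function $E$ on $\mathbb R^N\times[0,1]$, equal to the above models near the singular points, with these properties.*

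(E1) *Every point of $\Sigma$ is stationary for $E$, with positive active multipliers at Type 1. Moreover, $\partial_\rho^2E>0$ at the points of $\Sigma$ where $D_zE=0$.*

(E2) *On the feasible part of the ray through $z\in\Sigma_t$, within $\rho\ge2\rho_0$, we have $\partial_\rho E<0$ before $z$ and $\partial_\rho E>0$ after $z$. On the corresponding part of the ray through $e$, we have $\partial_\rho E>0$.*

*Proof* The models satisfy (E1). Along a Type 1 arc $z(t)$, so does $\sum_{j\in J_0}G_j+|z-z(t)|^2$. Convex combinations with weights depending on $t$ join these functions near $\Sigma$. Extend the result smoothly.

Near each point of $\Sigma$, either $\partial_\rho^2E>0$, or $\partial_\rho E<0$ and all nearby points of $\Sigma$ lie on the boundary. By compactness, the signs in (E2) hold within some radial distance $4\eta$ of $\Sigma$.

Choose a smooth function $\tilde\rho(\theta,t)$ with $|\tilde\rho-\rho|<\eta$ on $\Sigma$. Let $\psi\ge0$ be smooth and convex, vanishing exactly on $[-2\eta,2\eta]$. Adding a large multiple of $\psi(\rho-\tilde\rho)$ gives the required signs on the rest of the rays and changes nothing near $\Sigma$. Finally, use cut-offs to make $E=\rho$ near the ray through $e$, and $E=0$ for $\rho\le\rho_0$. □

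At a Type 1 point, let $T'$ be the image under $D\theta$ of the tangent space of the active constraints. Call a quadratic form on the tangent space of $S$ *adapted* if both the form and its restriction to $T'$ are non-degenerate of index $q$.

**Lemma 4** *For each singular point $p$, let $B_p$ be a neighbourhood of its image in $S\times[0,1]$. There are compact sets $C_p\subset B_p$ containing these images, and a smooth family $F(\theta,t)$, such that:*

(F1) *near $C_p$, we have $F=\mathrm{const}+P(w,t)+Q(u)+|a|^2$ with $P$ compatible;*

(F2) *the critical set of the family is $\Sigma'\cup\bigcup_pC_p$;*

(F3) *the Hessian of $F$ is adapted on $\Sigma'\setminus\bigcup_pC_p$.*

*Proof* *Near a singular parameter value $\bar t$.* Put $P_0=-w$ at turning points, $P_0=-w^2/2$ in case (v), and $P_0=w^2/2$ at the other singular points. By (M2) and Lemma 1(b), there is a standard function whose critical points are the images of the non-turning points of $\Sigma_{\bar t}$, with indices $q$, and which equals

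$$\text{const}+P_0(w)+Q(u)+|a|^2$$

near the image of each singular point. Extend it by an isotopy to a short interval $I$ around $\bar t$. We do this so that these expressions persist in the moving charts and the other critical points follow $\Sigma'$.

At each singular point, take a small $\varepsilon>0$ and shorten $I$ until all zeros of $\omega$ satisfy $|w|<\varepsilon$. Let $D$ be a small closed disc about $(0,\bar t)$ in the interior of $(-\varepsilon,\varepsilon)\times I$. Choose a smooth $P$ such that:

- $P'=0$ on $D$;
- outside $D$, the function $P'$ has the sign of $\omega$ and only simple zeros;
- $P=P_0$ for $|w|\ge2\varepsilon$, and $\sup|P-P_0|=O(\varepsilon)$.

Such a $P'$ is obtained by a partition of unity, since the zeros of $\omega$ other than $(0,\bar t)$ are smooth and simple. Its integral is adjusted on $\varepsilon<|w|<2\varepsilon$, where $\omega$ and $P_0'$ have the same sign.

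Change the profile to $P$ as in (5), with $(u,a)$ in the role of $u$, and put $C_p=\{(w,t)\in D,\ u=0,\ a=0\}$. This gives (F1) and (F2) over $I$.

Near the ends of $I$, the resulting functions are Morse, with indices $q$ by (6). They are also standard. At a turning point, $P$ either is a wrinkle profile or can be interpolated linearly to $-w$. At the other singular points, $P$ has one critical point and can be deformed to $P_0$ by reparametrization and interpolation.

*Between singular values.* Here the points of $\Sigma'$ move smoothly, and an isotopy makes them constant. Lemma 1(c) then joins the families already constructed. At $t=0$ and $t=1$, use any standard functions with the required critical points. We obtain a smooth family satisfying (F1) and (F2), whose Hessians have index $q$ outside the sets $C_p$.

*Adapting the Hessians.* Consider a maximal Type 1 arc, with Hessians $H(t)$. Near a singular end, outside $C_p$, they are adapted. Indeed, $T'$ is a coordinate subspace in (F1), and the omitted directions are positive. If $q=0$ or $|J_0|\le1$, every non-degenerate form of index $q$ is adapted. By (4), it remains to treat $0<q<\dim T'$.

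The adapted forms at a point make up a connected set. They are described by a form of index $q$ on $T'$, an arbitrary off-diagonal block and a positive definite Schur complement. Hence there is an adapted path $\tilde H(t)$ which agrees with $H(t)$ over the intervals $I$ at the singular ends.

The space of all non-degenerate forms of index $q$ retracts onto the Grassmannian of $q$-planes in $\mathbb R^m$. Its fundamental group is $\mathbb Z/2$, generated by a half-turn in a plane spanned by a negative and a positive direction. Since $0<q<\dim T'$, this plane can be taken in $T'$, and the half-turn then consists of adapted forms. Inserting it if necessary, we make $\tilde H$ homotopic to $H$ relative to the singular ends.

Lift the homotopy to the form $A_\lambda(t)^TH(t)A_\lambda(t)$, $\lambda\in[0,1]$, with invertible $A_\lambda(t)$ equal to the identity for $\lambda=0$ and over the end intervals. Integrate the linear vector fields $(\partial_\lambda A_\lambda)A_\lambda^{-1}$, cut off in a thin tube around the arc. The resulting diffeomorphisms fix the arc and have derivative $A_1(t)$ there. Composing $F$ with them gives the Hessians $\tilde H$ and preserves (F1) and (F2). □

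### 4.4. *Proof of Theorem 1*

Take $E$ from Lemma 3, and shrink each $U_p$ so that $E$ equals its model there. Choose $B_p$ so small that every feasible point over $B_p$ with $\rho\ge2\rho_0$, outside $U_p$, satisfies

$$\partial_\rho E>0\ \text{ and }\ \rho>3\rho_0,\qquad\text{or}\qquad\partial_\rho E<0\ \text{ and no constraint is active.}\tag{7}$$

This is possible by (E2). Now take $F$ from Lemma 4.

*Extension across the centre.* Choose a cap $W=\{h\le h_1\}$, $h_1<1$, outside which $F=h$ for all $t$. Choose $h_0\in(0,1)$ larger than all values of $F$ and $h$ on $W$. Put

$$\Gamma=\lambda(\rho)\big(h+\kappa(\rho)(F-h)-h_0\big).$$

Here $\kappa$ rises from $0$ to $1$ on $[\rho_0,2\rho_0]$. The smooth function $\lambda$ is a multiple of $\rho$ near $0$, has $\lambda'>0$ on $[0,3\rho_0)$, and equals $1$ afterwards.

If $\lambda'/\lambda$ is large enough on $[\rho_0,2\rho_0]$, then $\partial_\rho\Gamma<0$ over $W$ for $0<\rho<3\rho_0$. Outside $W$, the angular derivative vanishes only at $e$, and there $\partial_\rho\Gamma>0$ for these $\rho$. Near the origin, $\Gamma$ is a multiple of $e^Tz-h_0|z|$. There we smooth $|z|$, keeping its gradient of norm at most one. Since $h_0<1$, this creates no critical point.

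At a boundary point $\partial_\rho\Gamma=0$, so (S) forces all multipliers of $\Gamma$ to vanish. The stationary set $Z$ of $\Gamma$ therefore consists of the feasible points with $\rho\ge3\rho_0$ lying over $\Sigma'$, over the sets $C_p$, or over $e$.

Set

$$f=K\Gamma+E .$$

Every point of $\Sigma$ is stationary for $f$, with the multipliers of $E$. By (S), the multipliers of $\Gamma+E/K$ are bounded for $K\ge1$. Hence the stationary points of $f$ approach $Z$ as $K\to\infty$. By compactness, it suffices to find a neighbourhood of each point of $Z$ in which the theorem holds for all large $K$.

*Points over $C_p$ that lie in $U_p$.* Here Lemma 2 and (F1) apply.

*Other points of $Z\setminus\Sigma$.* By (E2) and (7), one of the two radial directions is feasible and decreases $E$ throughout a neighbourhood. In a small neighbourhood, $\partial_\rho\Gamma=\lambda'(F-h_0)$ is zero or has the sign of $\partial_\rho E$. So there is no stationary point in it.

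*The remaining points of $\Sigma$.* These have Type 1, and the Hessian of $F$ is adapted. Put $\delta=1/K$.

At an interior point, stationarity means

$$D_\theta F+\delta D_\theta E=0,\qquad\partial_\rho E=0 .$$

This system is non-singular at $\delta=0$. For small $\delta$, it therefore has exactly one solution for each $t$ in a fixed neighbourhood, namely the point of $\Sigma$. Since $\partial_\rho^2E>0$, that point is non-degenerate of index $q$.

At a boundary point, use coordinates $(g,u)$, where $g=(g_j)_{j\in J_0}$ and $u$ completes $a=(g_j-\bar g)_{j\in J_0}$ to coordinates on $S$. Adaptedness allows us to solve $D_u(F+\delta E)=0$ for $u$. The reduced objective has the form

$$F_0(a,t)+\delta E_0(g,t,\delta).$$

The function $F_0$ is critical at $a=0$, and its Hessian is the positive definite Schur complement. At the point considered, with $\delta=0$, the derivatives $\partial E_0/\partial g_j$ are the positive multipliers in (E1). Thus, in a fixed neighbourhood and for small $\delta>0$, the direction $-g$ is a feasible descent direction whenever $g\ne0$. The only stationary point is again the point of $\Sigma$. Its reduced Hessian is $K D_u^2F+O(1)$, which is non-degenerate of index $q$. □

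**Remark 1** The criterion in Theorem 2 is a finite test. If a Morse labelling omits a value $k\ge1$, lowering all larger labels by one preserves (M1) and (M2). One may therefore assume that all labels are smaller than the number of arcs into which the turning points cut $\Sigma$.

## 5. Special cases and the standard embedding

We first show that the obstruction is global in $t$ and requires a turning point of Type 2.

**Proposition 2** *Let (1) be regular and satisfy (S), and put $r_0=\max\{1,4-n\}$.*

(a) *If there is no turning point of Type 2, then (1) has a realization with $r_0$ additional variables. If moreover $n\ge4$ and $d(J_0)>0$ at all Type 1 points with $|J_0|=n-1$, no additional variable is needed.*

(b) *On a sufficiently short interval around any parameter value, (1) has a realization with $r_0$ additional variables.*

(c) *Let $s=1$ and $n\ge4$. A realization with $r=0$ and without points of index $n$ exists if and only if there is a Morse labelling with $q<n$.*

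*Proof* Stationary points correspond to zeros of Kojima's map [14],

$$(y,\eta)\mapsto\Big(\Psi-\sum_j\max\{\eta_j,0\}\nabla_yG_j,\ \ \big(G_j+\min\{\eta_j,0\}\big)_j\Big).$$

At Type 1, its Jacobian determinant has the sign of $d(J_0)$. Deform $\Psi$ linearly to $y-c(t)$. By (S), the zeros stay bounded, and the final operator has the single stationary point $c(t)$. So the degree is one.

By invariance of the local degree, the sign of $d(J_0)$ changes along $\Sigma$ exactly at the turning points. Put $q=0$ where it is positive and $q=1$ where it is negative. Then (M2) holds, and so does (M1) except possibly at turning points of Type 2. Theorem 1 gives (a).

For (b), take the interval so short that each turning point lies on a component of its own. Label the two branches of that component $0$ and $1$ as (M1) requires, and label the other components by their signs. Then apply Theorem 1.

In (c), condition (4) is void, so Theorem 1 and Proposition 1 apply. □

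In particular, on a ball of dimension $n\ge4$, every regular problem without Type 2 turning points has the same solution curves as an optimization problem on that ball. The next result shows that such turning points do obstruct, already for embeddings of affine operators and their perturbations.

**Proposition 3** *Let $n\ge2$ and $Y=[0,1]^n$. There are an interior point $y_0$ and a $C^1$-neighbourhood of an affine operator with the following property. For every $\Phi$ in this neighbourhood whose embedding (2) is regular, there is no realization, whatever the number of additional variables.*

*Proof* First let $n=2$, $y_0=(\tfrac15,\tfrac35)$ and

$$\Phi(y)=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}(y-y_0)-\begin{pmatrix}1/2\\0\end{pmatrix}.$$

For $t=0$, the only solution is $y_0$. With $\beta=(1-2t)/t$, the path starting there is

$$y(t)=y_0+\frac{(\beta,-1)}{2(\beta^2+1)}.$$

It consists of interior points of Type 1 until $\beta=-\tfrac12$, that is, $t=\tfrac23$. It then meets the facet $y_1=0$ transversally at $(0,\tfrac15)$. At this point,

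$$d(\emptyset)=t^2(\beta^2+1)>0,$$

whereas the determinant on the facet is $t\beta<0$. So this is a turning point of Type 2.

For $n>2$, add the components $\Phi_i=y_i-\tfrac12$ and $(y_0)_i=\tfrac12$. The described arc and its turning point persist under $C^1$-small changes of $\Phi$.

By (M2) at $t=0$, the arc must have label $0$. By (M1), the branch on the facet must then have label $-1$. Hence there is no Morse labelling, and Proposition 1 applies. □

Finally, condition (4) cannot be omitted from Theorem 1.

**Example 1** Let $Y=\{y_1^2+y_2^2\le1\}\times[0,1]^{n-2}$ and

$$\Psi(y,t)=(-y_1-\gamma y_2,\ \gamma y_1-y_2,\ 1,\dots,1),\qquad\gamma=4t-2-y_1 .$$

The problem is regular. Its stationary set consists of the segment $y=0$ and the closed curve

$$y=(\cos\varphi,\sin\varphi,0,\dots,0),\qquad\cos\varphi=4t-2 .$$

The only singular points have Type 3 and lie at $t=\tfrac14$ and $t=\tfrac34$. Label the segment $0$ and the two halves of the closed curve $0$ and $1$. For $n\ge4$ and $r=0$, this labelling satisfies all hypotheses of Theorem 1 except (4).

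Suppose that $f$ is a realization with $r=0$, for any $n\ge2$. The segment has index $0$. The closed curve lies on a one-dimensional face, so its halves have indices $0$ and $1$. By symmetry, assume that index $1$ occurs at $\varphi(t)\in(0,\pi)$.

For $t\in(\tfrac14,\tfrac34)$, there are two local minima and one saddle. Since $Y$ is connected, the cell attached at the saddle [6, Chapter 3] joins two components of the strict lower level set, each containing one minimum. Exactly one of the two directions along the circle therefore leads from the saddle into the component of the minimum at $-\varphi(t)$. A connecting path in the strict lower level set persists for nearby $t$, so this direction is locally constant in $t$.

Near each Type 3 point, $f$ is monotone on the short arc between the two merging points. The direction is thus that of increasing $\varphi$ near $t=\tfrac14$, and that of decreasing $\varphi$ near $t=\tfrac34$. This is a contradiction. By Proposition 2, one additional variable removes the obstruction when $n\ge3$.

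## 6. Conclusions

For regular problems satisfying (S), with additional variables allowed, we have characterized the stationary sets of variational inequalities that also occur in optimization. The index rules and the Morse relations are the only restrictions. Since Theorem 1 realizes a prescribed labelling, it also determines which indices an optimization problem with a given stationary set can have in this setting.

For path-following, the result says that a Type 3 point leaves a choice of index, whereas a Type 2 turning point does not. This is why the standard embedding of a box-constrained VIP can produce paths that no regular optimization problem has.

The realizations constructed here match the stationary points only. They need not match generalized critical points with negative multipliers, and they need not have the special form (2). For a fixed number of variables, we have not given a criterion when $N\le3$, when the label $N$ occurs, or when (4) fails. Example 1 shows that a further obstruction appears in the last case.
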